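# Sharp Thresholds for Uniqueness and Robustness of Discrete-time Mean-field Games under Discounted Cost Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aydın and Saldi consider mean-field games with discount factor $\beta$, Lipschitz data, strongly convex $Q$-functions and Wasserstein-contractive closed-loop dynamics. They obtain a unique and robust stationary equilibrium when an explicit coupling constant $\lambda$ is smaller than $1-\beta$. For compact state spaces, we determine how far this condition can be relaxed. Under their assumptions alone it is sharp: for every $\lambda>1-\beta$ we construct a finite-state game with two equilibria, one of which is destroyed by arbitrarily small perturbations of the cost. If their constant $K_F$ also controls the likelihood ratios between actions in $L^2$, which is a Fisher information bound, then the exact threshold is $\sqrt{1-\beta^2}$ for every $\beta$. With $L^q$ in place of $L^2$, the threshold has order $(1-\beta)^{1/q}$ for $1<q<2$, and is asymptotic to $\sqrt{\pi(1-\beta)}$ as $\beta\to1$ for every $q>2$. We also give explicit robustness bounds and conditions for the convergence of value iteration in the enlarged range.

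## 1 Introduction

The subject of this paper is the amount of interaction that a discounted mean-field game (MFG) can sustain before its stationary equilibrium ceases to be unique and robust. In such a game, a representative agent solves a control problem against a fixed state-measure. That measure is an equilibrium if it is invariant under the agent's optimal policy.

MFGs originate in the work of Lasry and Lions [14] and of Huang, Malhamé and Caines [13]. In discrete time, Anahtarcı, Karıksız and Saldi [2, 3] computed stationary equilibria by contractive iterations. Aydın and Saldi [8] relaxed the condition of [2] and used the result to prove robustness and convergence of finite models. In the notation of Section 2, their condition is
$$\lambda<1-\beta .$$
The factor $1-\beta$ appears because a change in the state-measure alters the cost in every future period. The admissible interaction therefore vanishes linearly as the agents become patient.

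The same factor occurs in the contraction conditions for regularized stationary games with finitely many states [4, 5]. Aydın and Başar [5] characterize when the matrix of Lipschitz bounds has spectral radius below one, and show that changing the time scales of the updates does not improve this criterion. Weaker conditions are available for finite-horizon and non-stationary games [6], and for approximation schemes that do not assert uniqueness of the stationary equilibrium [7]. Conditions with no horizon factor are known for average-cost games under a minorization hypothesis [1, 3]. Wasserstein contraction does not imply minorization, since the laws of chains started at different states may remain mutually singular forever.

On the negative side, Cui and Koeppl [12] show that unregularized finite games are typically not contractive. Yardim, Goldman and He [18] prove PPAD-completeness for general Lipschitz games. These results do not locate the point at which uniqueness is lost. To our knowledge, it has not been determined whether the factor $1-\beta$ in [8] is necessary.

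Several of our tools come from other areas. The closest in spirit is the theorem of Sugaya and Wolitzky [16], which bounds incentives in repeated games through a $\chi^2$-divergence and the square root of the horizon. A variance decomposition also saves a square root of the horizon in the sample complexity of Markov decision processes [9]. The discounted sum of scores in Lemma 3 is a version of the eligibility trace of policy gradient methods [11]. The extremal role of majority functions, with the constant $\sqrt{2/\pi}$, is classical [15, Chapter 2]. We use these ideas to obtain global statements about equilibria, together with games showing that the statements are sharp.

### 1.1 Contributions

We work under Assumption 1, which is the setting of [8] for a compact state space and constant weight function. For $q>1$ we add Assumption 2, an $L^q$ bound on likelihood ratios between actions. The case $q=1$ means that nothing is added.

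1. In Theorems 1 and 4, we find the threshold on $\lambda$ for uniqueness. The first and third rows are exact for every $\beta$ and every contraction rate $\kappa\in(0,1)$ of the dynamics.

| Class | Threshold |
|---|---|
| $q=1$ (the setting of [8]) | $1-\beta$ |
| $1<q<2$ | between $\frac12(1-\beta)^{1/q}$ and $5(1-\beta)^{1/q}$ |
| $q=2$ | $\sqrt{1-\beta^2}$ |
| $2<q\le\infty$ | $(1+o(1))\sqrt{\pi(1-\beta)}$ as $\beta\to1$ |

2. In Theorem 2, we show that the value iteration algorithm of [8] converges globally up to any fixed fraction of the range of Theorem 1. This requires $\beta$ to be close to one, depending on $q$, $\kappa$, the fraction and one further constant $B$.
3. In Theorem 3, we show that, in the range of Theorem 1, a model error $\varepsilon$ moves the equilibrium state-measure by $O(\sqrt\varepsilon)$. The perturbed model only needs to be measurable.
4. In Theorem 5, we show that for small $\lambda$, fixed $\kappa$ and bounded $B$, all equilibria are exponentially close, uniformly in $\beta$. We determine the order of the exponent for every $q$, and its leading constant for $q=1$ and $q>2$.

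## 2 Mean-field Games

Let $X$ be a compact metric space with $d_X\le1$, and let $A\subset\mathbb R^d$ be compact and convex. We equip $\mathcal P(X)$ with the Wasserstein distance $W_1$. A game is given by a transition probability $p(\cdot|x,a,\mu)$, a cost $c(x,a,\mu)$ and a discount factor $\beta\in(0,1)$. For a state-measure $\mu$ and a stationary policy $\varphi(da|x)$, let
$$J_\mu(\varphi)=E\sum_{t\ge0}\beta^tc(x_t,a_t,\mu),\qquad x_0\sim\mu,\quad a_t\sim\varphi(\cdot|x_t),\quad x_{t+1}\sim p(\cdot|x_t,a_t,\mu).$$

**Definition 1.** A state-measure $\mu$ is an *equilibrium* if some minimizer $\varphi$ of $J_\mu$ satisfies $\mu=\int p(\cdot|x,a,\mu)\varphi(da|x)\mu(dx)$.

Fix positive constants $M,L_1,L_2,K_1,K_2,K_F,\rho$ with $K_2<1$, and put $\bar L=L_2/(1-\beta K_2)$. Let $\mathcal V$ be the set of $\bar L$-Lipschitz functions $V:X\to[0,M/(1-\beta)]$. These are the functions $Q_{\min}$ of [8]. Define
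$$F(x,V,\mu,a)=c(x,a,\mu)+\beta\int V(y)\,p(dy|x,a,\mu),$$
and
$$\theta=\frac{K_F}{\rho},\qquad \kappa_i=(1+\theta)K_i,\qquad \kappa=\kappa_1+\kappa_2,\qquad L=L_1+\beta\bar LK_1 .$$

**Assumption 1.**

(a) The cost is continuous, $0\le c\le M$, and
$$\begin{aligned}
|c(x,a,\mu)-c(\tilde x,a,\tilde\mu)|&\le L_2d_X(x,\tilde x)+L_1W_1(\mu,\tilde\mu),\\
W_1(p(\cdot|x,a,\mu),p(\cdot|x,\tilde a,\tilde\mu))&\le K_1(\|a-\tilde a\|+W_1(\mu,\tilde\mu)),\\
W_1(p(\cdot|x,a,\mu),p(\cdot|\tilde x,\tilde a,\mu))&\le K_2(d_X(x,\tilde x)+\|a-\tilde a\|).
\end{aligned}$$

(b) For $V\in\mathcal V$, the function $F(x,V,\mu,\cdot)$ is differentiable and $\rho$-strongly convex.

(c) For $V,\tilde V\in\mathcal V$,
$$\|\nabla_aF(x,V,\mu,a)-\nabla_aF(\tilde x,\tilde V,\tilde\mu,a)\|\le K_F\big(d_X(x,\tilde x)+\|V-\tilde V\|_\infty+W_1(\mu,\tilde\mu)\big).$$

(d) $\kappa<1$.

The *coupling constant* of the game is
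$$\lambda=\frac{\theta K_1L}{1-\kappa}.$$
The hypotheses $k<1$ and $k_1<k_2$ of [8, Theorem 1] are exactly (d) and $\lambda<1-\beta$. We will also use $B=K_F^2\bar L/\rho$, which only enters second-order terms.

**Assumption 2** (with exponent $1<q\le\infty$). For all $x,a,\tilde a,\mu$, we have $p(\cdot|x,\tilde a,\mu)\ll p(\cdot|x,a,\mu)$ and
$$\beta\,\Big\|\frac{dp(\cdot|x,\tilde a,\mu)}{dp(\cdot|x,a,\mu)}-1\Big\|_{L^q(p(\cdot|x,a,\mu))}\le K_F\|a-\tilde a\|.$$

We write $\mathcal G_1$ for the class of games, with their constants, that satisfy Assumption 1. For $q>1$, the class $\mathcal G_q$ consists of those that also satisfy Assumption 2.

**Remark 1.** Assumption 2 compares two actions at the same state, so it imposes no minorization. Suppose, for instance, that the next state is a function of $(x,\mu)$ and a coin whose bias is Lipschitz in $a$ and bounded away from $0$ and $1$. Then the norm above is at most $J\|a-\tilde a\|$ for some $J$ independent of $\beta$. In such a case one computes $\kappa$ and $\lambda$ with $\max(K_F,\beta J)$ in place of $K_F$.

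Let $f(x,V,\mu)$ be the minimizer of $F(x,V,\mu,\cdot)$ and let $T_\mu V(x)$ be its minimum. Put $P_{V,\mu}(\cdot|x)=p(\cdot|x,f(x,V,\mu),\mu)$. The value iteration algorithm of [8], written in terms of $V_n=Q_{n,\min}$, is
$$V_{n+1}=T_{\mu_n}V_n,\qquad\mu_{n+1}=\mu_nP_{V_n,\mu_n}.\tag{1}$$
The following facts are standard [2, 8].

**Lemma 1.** *Under Assumption 1 the following hold.*

(a) *$T_\mu$ is a $\beta$-contraction of $\mathcal V$ in the uniform norm, and $\|T_\mu V-T_{\tilde\mu}V\|_\infty\le LW_1(\mu,\tilde\mu)$.*

(b) *$W_1(P_{V,\mu}(\cdot|x),P_{V,\tilde\mu}(\cdot|\tilde x))\le\kappa_2d_X(x,\tilde x)+\kappa_1W_1(\mu,\tilde\mu)$ for $V\in\mathcal V$.*

(c) *Let $V_\mu$ be the fixed point of $T_\mu$, and put $f_\mu=f(\cdot,V_\mu,\mu)$ and $P_\mu=P_{V_\mu,\mu}$. Then $P_\mu$ has a unique invariant law $\Phi(\mu)$, and the equilibria are the fixed points of $\Phi$.*

*Proof.* Part (a) follows from Assumption 1(a) and the identity $L_2+\beta K_2\bar L=\bar L$.

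The minimizers of two $\rho$-strongly convex functions differ by at most $1/\rho$ times the uniform distance of their gradients. Hence $f$ is $\theta$-Lipschitz in each argument, which gives (b).

By (b), $P_\mu$ contracts $W_1$, so $\Phi$ is well defined. Finally,
$$J_\mu(\varphi)\ge\int F(x,V_\mu,\mu,a)\varphi(da|x)\mu(dx)\ge\int V_\mu\,d\mu,$$
with equality for $\varphi=\delta_{f_\mu}$. Every minimizer therefore equals $\delta_{f_\mu}$ $\mu$-almost everywhere, and the invariance condition reads $\mu P_\mu=\mu$. ∎

## 3 Fixed Points Beyond the Contraction Condition

The argument of [8] bounds the change of the optimal action at the worst state. Only its average under an invariant law affects the state-measure, and we estimate this average by a martingale.

For a bounded function $v$, put $[v]=\frac12(\sup v-\inf v)$. Then $[v]\le\|v\|_\infty$ and $[v]\le\frac12\|v\|_{\rm Lip}$. Let $P$ be a Markov kernel with invariant law $\nu$. A *$q$-score* for $P$ is a measurable function $S$ on $X\times X$ such that, for every $x$, the function $S(x,\cdot)$ has mean zero and $L^q$ norm at most one under $P(\cdot|x)$. We write
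$$\langle S,v\rangle=\iint S(x,y)v(y)P(dy|x)\nu(dx),$$
so that $|\langle S,v\rangle|\le[v]$.

**Lemma 2.** *Suppose Assumption 1 holds. Fix $\mu$ and write $V=V_\mu$, $P=P_\mu$, $\nu=\Phi(\mu)$. For $\tilde V\in\mathcal V$ and $\tilde\mu,\tilde\nu\in\mathcal P(X)$, put*
$$D=\tilde V-V,\qquad\delta=W_1(\mu,\tilde\mu),\qquad u(x)=\|f(x,\tilde V,\mu)-f(x,V,\mu)\|.$$
*Then:*

(a) *$W_1(\tilde\nu P_{\tilde V,\tilde\mu},\nu)\le\kappa_2W_1(\tilde\nu,\nu)+\kappa_1\delta+K_1\int u\,d\nu$.*

(b) *$u\le\theta[D]$.*

(c) *$T_{\tilde\mu}\tilde V-V=\beta PD+h$, where $\|h\|_\infty\le L\delta+\frac{K_F^2}{2\rho}[D]^2$.*

(d) *$T_{\tilde\mu}\tilde V-V=\beta\bar PD+g$, where $\|g\|_\infty\le L\delta$ and $\bar P$ is a Markov kernel with $\|\bar Pv\|_{\rm Lip}\le\kappa\|v\|_{\rm Lip}$ for all Lipschitz $v$.*

(e) *Under Assumption 2, there is a $q$-score $S$ for $P$ with $\int u\,d\nu\le\theta\langle S,D\rangle$.*

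*Proof.* For (a), apply the triangle inequality to the sequence $\tilde\nu P_{\tilde V,\tilde\mu}$, $\nu P_{\tilde V,\tilde\mu}$, $\nu P_{\tilde V,\mu}$, $\nu P=\nu$, and use Lemma 1(b) and Assumption 1(a).

Choose $b\in\mathbb R$ with $\|D-b\|_\infty=[D]$, and let $m_0=M/(2-2\beta)$. For small $t>0$, both $m_0+t(\tilde V-b)$ and $m_0+tV$ lie in $\mathcal V$. Assumption 1(c) for this pair, divided by $t$, gives
$$\beta\Big|\int D\,dp(\cdot|x,a,\mu)-\int D\,dp(\cdot|x,\hat a,\mu)\Big|\le K_F[D]\,\|a-\hat a\|.\tag{2}$$
Now let $a=f(x,V,\mu)$, $\hat a=f(x,\tilde V,\mu)$ and $\hat P=P_{\tilde V,\mu}$. Strong convexity yields
$$F(x,V,\mu,\hat a)-F(x,V,\mu,a)\ge\tfrac\rho2u(x)^2,\qquad F(x,\tilde V,\mu,a)-F(x,\tilde V,\mu,\hat a)\ge\tfrac\rho2u(x)^2.$$
Adding these, we get
$$\rho u(x)^2\le\beta(P-\hat P)D(x).\tag{3}$$
Together with (2), this proves (b).

For (c), let $r(x)=F(x,\tilde V,\mu,a)-F(x,\tilde V,\mu,\hat a)\ge0$, so that $T_\mu\tilde V-V=\beta PD-r$. By the first convexity inequality and (2),
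$$r\le K_F[D]u-\tfrac\rho2u^2\le K_F^2[D]^2/(2\rho).$$
Replacing $T_\mu\tilde V$ by $T_{\tilde\mu}\tilde V$ adds an error of at most $L\delta$.

For (d), the function $t\mapsto T_\mu(V+tD)(x)$ is a minimum of affine functions, and it is concave and Lipschitz on $[0,1]$. Where it is differentiable, its derivative is $\beta P_{V+tD,\mu}D(x)$. Hence $T_\mu\tilde V-V=\beta\bar PD$ with $\bar P=\int_0^1P_{V+tD,\mu}\,dt$. The claim follows from Lemma 1(a),(b).

For (e), take a jointly measurable version of the density, which exists because the Borel $\sigma$-algebra of $X$ is countably generated. Set
$$S(x,y)=\frac{\beta}{K_Fu(x)}\Big(1-\frac{d\hat P(\cdot|x)}{dP(\cdot|x)}(y)\Big)$$
if $u(x)>0$, and $S(x,y)=0$ otherwise. This is a $q$-score by Assumption 2. Inequality (3) gives $u(x)\le\theta\int S(x,y)D(y)P(dy|x)$, and we integrate against $\nu$. ∎

For $\beta\in(0,1]$ and $N\ge1$, let $\sigma_r=(\sum_{t<N}\beta^{rt})^{1/r}$, where sums over $t$ start at $0$. Define
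$$\Gamma_q(\beta,N)=\begin{cases}\sigma_1,&q=1,\\2^{1/q}\sigma_q,&1<q<2,\\\sigma_2,&q=2,\\\sqrt{2/\pi}\,\sigma_2+3\sigma_2^{2/\min(q,3)},&q>2.\end{cases}$$
This is nondecreasing in $\beta$ and $N$. For $\beta<1$, let $\Gamma_q(\beta)$ be its limit as $N\to\infty$.

The next lemma is the key estimate. It allows the scores to vary with $t$, which will be needed for value iteration.

**Lemma 3.** *Let $q>1$, let $S_0,\dots,S_{N-1}$ be $q$-scores for $P$, and let $h$ be bounded and measurable. Then*
$$\sum_{t<N}\beta^t\langle S_t,P^th\rangle\le\Gamma_q(\beta,N)\|h\|_\infty .$$

*Proof.* Let $x_0,\dots,x_N$ be a Markov chain with kernel $P$ and $x_0\sim\nu$. By stationarity,
$$\langle S_t,P^th\rangle=E[S_t(x_{N-t-1},x_{N-t})h(x_N)].$$
Put $b_j=\beta^{N-j}$, $\xi_j=S_{N-j}(x_{j-1},x_j)$ and $Z_j=\sum_{i=1}^jb_i\xi_i$. The sum in the statement equals $E[Z_Nh(x_N)]$, so it suffices to bound $E|Z_N|$. The $\xi_j$ are martingale differences with conditional $L^q$ norms at most one.

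For $q=2$, orthogonality gives $EZ_N^2\le\sigma_2^2$. For $1<q<2$, the von Bahr–Esseen inequality [17] states that $E|\sum_j\eta_j|^q\le2\sum_jE|\eta_j|^q$ for martingale differences $\eta_j$. It gives $E|Z_N|^q\le2\sigma_q^q$.

For $q>2$ we use Lindeberg's replacement argument. Let $r=\min(q,3)$ and $w=\sigma_2^{2/r}$, and let $\zeta$ be standard normal. Put
$$\psi_j(z)=E|z+\sqrt{v_j}\,\zeta|,\qquad v_j=w^2+\sum_{i>j}b_i^2 .$$
Then $\psi_{j-1}(z)=E\psi_j(z+b_j\zeta)$. Since $\psi_j''$ is twice the $\mathcal N(0,v_j)$ density, we have $0\le\psi_j''\le1/w$ and $|\psi_j'''|\le1/w^2$. The second-order Taylor remainder of $\psi_j$ at an increment $t$ is thus at most
$$\min\big(t^2/(2w),\,|t|^3/(6w^2)\big)\le\tfrac12|t|^rw^{1-r}$$
in absolute value.

Expand $\psi_j(Z_{j-1}+b_j\xi_j)$ and $\psi_j(Z_{j-1}+b_j\zeta)$, with $\zeta$ independent of the chain. The first-order terms have mean zero. The second-order term for $\xi_j$ has the smaller conditional mean, because $\psi_j''\ge0$ and the conditional variance of $\xi_j$ is at most one. Since $E|\zeta|^r\le2$, we obtain
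$$E\psi_j(Z_j)\le E\psi_{j-1}(Z_{j-1})+\tfrac32b_j^rw^{1-r}.$$
Now sum over $j$ and use $\sum_jb_j^r\le\sigma_2^2=w^r$. This gives
$$E|Z_N|\le E\psi_N(Z_N)\le\psi_0(0)+\tfrac32w\le\sqrt{2/\pi}\,\sigma_2+3w.\qquad∎$$

### 3.1 Uniqueness of the Equilibrium

**Theorem 1.** *Let $1\le q\le\infty$, and consider a game in $\mathcal G_q$ with $\lambda\Gamma_q(\beta)<1$. Then $\Phi$ is a contraction of $(\mathcal P(X),W_1)$ with modulus*
$$1-\frac{(1-\kappa)(1-\lambda\Gamma_q(\beta))}{1-\kappa_2}.$$
*In particular, the game has exactly one equilibrium. For $q=2$, the condition is $\lambda^2+\beta^2<1$.*

*Proof.* Apply Lemma 2 with $\tilde V=V_{\tilde\mu}$ and $\tilde\nu=\Phi(\tilde\mu)$, so that $T_{\tilde\mu}\tilde V-V=D$. Part (d) gives $\|D\|_\infty\le L\delta/(1-\beta)$. Part (c) then gives
$$D=\sum_{t\ge0}\beta^tP^th,\qquad\|h\|_\infty\le L\delta+C\delta^2,$$
where $C$ does not depend on $\mu,\tilde\mu$. Therefore
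$$\int u\,d\nu\le\theta\,\Gamma_q(\beta)(L\delta+C\delta^2).$$
This follows from part (e) and Lemma 3 if $q>1$, and from part (b) if $q=1$. By part (a),
$$(1-\kappa_2)W_1(\Phi(\mu),\Phi(\tilde\mu))\le\big(\kappa_1+(1-\kappa)\lambda\Gamma_q(\beta)\big)\delta+C'\delta^2 .$$

To remove the quadratic term, apply this bound to consecutive measures among $(1-j/n)\mu+(j/n)\tilde\mu$, $0\le j\le n$. They are at distance $\delta/n$, so the quadratic terms add up to $C'\delta^2/n$. Letting $n\to\infty$ gives the stated modulus. The Banach fixed point theorem and Lemma 1(c) complete the proof. ∎

### 3.2 Convergence of Value Iteration Algorithm

Algorithm (1) changes the state-measure at every Bellman step, so Theorem 1 does not cover it. We treat it by summing the errors over all iterations.

**Theorem 2.** *Consider a game in $\mathcal G_q$ with $q>1$, and put $n_0=\lfloor1/(2\lambda)\rfloor$. Suppose that*
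$$\lambda\Gamma_q(\beta)\Big(1+\frac{B\kappa^{n_0}}{1-\beta}\Big)<1.\tag{4}$$
*Then, from every initial datum in $\mathcal V\times\mathcal P(X)$, the iteration (1) satisfies $W_1(\mu_n,\mu_*)\to0$ and $\|V_n-V_{\mu_*}\|_\infty\to0$, where $\mu_*$ is the unique equilibrium.*

*Given $q,\kappa,B_0$ and $\alpha>0$, there is $\beta_0<1$ such that (4) holds whenever $\beta\ge\beta_0$, $B\le B_0$ and $\lambda\Gamma_q(\beta)\le1-\alpha$.*

*Proof.* Apply Lemma 2 with $\mu=\nu=\mu_*$, $\tilde V=V_n$ and $\tilde\mu=\tilde\nu=\mu_n$. Denote the resulting objects by $D_n,\delta_n,u_n,h_n,S_n$.

*Step 1: Localization.* Parts (a) and (b) give
$$\delta_{n+1}\le\kappa\delta_n+K_1\int u_n\,d\mu_*\le\kappa\delta_n+\theta K_1[D_n].\tag{5}$$
Iterating part (d) and using $\|D_n\|_{\rm Lip}\le2\bar L$, we get
$$[D_{n+N}]\le\bar L\kappa^N+L\sum_{j=n}^{n+N-1}\delta_j\qquad(N\ge0).\tag{6}$$
Let $\bar d=\limsup_n[D_n]$. By (5), $L\limsup_n\delta_n\le\lambda\bar d$. Taking $N=n_0$ in (6) then gives $\bar d\le2\bar L\kappa^{n_0}$. By (4), we can choose $d>2\bar L\kappa^{n_0}$ such that
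$$\vartheta:=\lambda\Gamma_q(\beta)\Big(1+\frac{K_F^2d}{2\rho(1-\beta)}\Big)<1 .$$
After discarding finitely many iterates, we may assume that $[D_n]\le d$ for all $n\ge0$.

*Step 2: Summability of the errors.* Let $R_N=\sum_{n\le N}\delta_n$, and let $C$ denote constants independent of $N$. Part (d) gives
$$\|D_{n+1}\|_\infty\le\beta\|D_n\|_\infty+L\delta_n,\tag{7}$$
so $\sum_{n\le N}[D_n]\le C+LR_N/(1-\beta)$. By part (c) and the bound $[D_n]^2\le d[D_n]$,
$$\sum_{n\le N}\|h_n\|_\infty\le C+\Big(1+\frac{K_F^2d}{2\rho(1-\beta)}\Big)LR_N .$$
Part (c) also gives $D_n=\beta^nP^nD_0+\sum_{j<n}\beta^{n-1-j}P^{n-1-j}h_j$. We exchange the order of summation and apply Lemma 3 for each fixed $j$:
$$\sum_{n\le N}\langle S_n,D_n\rangle\le C+\sum_{j<N}\ \sum_{t<N-j}\beta^t\langle S_{j+1+t},P^th_j\rangle\le C+\Gamma_q(\beta)\sum_{j<N}\|h_j\|_\infty .$$
Summing the first inequality in (5) and using part (e), we arrive at $R_N\le C+\vartheta R_N$. Hence $\sum_n\delta_n<\infty$, and (7) shows that $\|D_n\|_\infty\to0$.

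For the last assertion, note that $\lambda\le1/\Gamma_q(\beta)\le\sqrt{\pi(1-\beta)}$. Thus $\kappa^{n_0}/(1-\beta)\to0$ as $\beta\to1$, uniformly over these values of $\lambda$. ∎

## 4 Robustness of MFGs

An *$\varepsilon$-perturbation* of the game is a measurable pair $(\tilde c,\tilde p)$, with the same $X,A,\beta$, such that $|\tilde c-c|\le\varepsilon$ and $W_1(\tilde p(\cdot|x,a,\mu),p(\cdot|x,a,\mu))\le\varepsilon$ everywhere. Put
$$\mathcal E(\varepsilon)=\varepsilon+2K_1\sqrt{(1+\beta\bar L)\varepsilon/\rho}.$$
We first show that perturbed equilibria are almost invariant in the nominal model.

**Lemma 4.** *Under Assumption 1, every equilibrium $\tilde\mu$ of an $\varepsilon$-perturbation satisfies $W_1(\tilde\mu,\tilde\mu P_{\tilde\mu})\le\mathcal E(\varepsilon)$.*

*Proof.* Let $\tilde\varphi$ be the corresponding policy, let $V=V_{\tilde\mu}$ be the nominal value function, and put $\varepsilon'=(1+\beta\bar L)\varepsilon$. The function $R(x,a)=F(x,V,\tilde\mu,a)-V(x)$ vanishes at $a=f_{\tilde\mu}(x)$ and is at least $\frac\rho2\|a-f_{\tilde\mu}(x)\|^2$. For any policy $\varphi$, telescoping in the perturbed model gives
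$$\tilde J_{\tilde\mu}(\varphi)-\int V\,d\tilde\mu=\sum_{t\ge0}\beta^t\tilde E\Big[\tilde c(x_t,a_t,\tilde\mu)+\beta\int V\,d\tilde p(\cdot|x_t,a_t,\tilde\mu)-V(x_t)\Big].$$
The bracket differs from $R(x_t,a_t)$ by at most $\varepsilon'$. For $\varphi=\delta_{f_{\tilde\mu}}$, the sum is therefore at most $\varepsilon'/(1-\beta)$.

Under $\tilde\varphi$, every pair $(x_t,a_t)$ has law $\tilde\mu\otimes\tilde\varphi$. Optimality of $\tilde\varphi$ thus implies
$$\frac\rho2\int\|a-f_{\tilde\mu}(x)\|^2\,\tilde\varphi(da|x)\tilde\mu(dx)\le2\varepsilon'.$$
Invariance gives $W_1(\tilde\mu,\tilde\mu P_{\tilde\mu})\le\varepsilon+K_1\int\|a-f_{\tilde\mu}(x)\|\,\tilde\varphi(da|x)\tilde\mu(dx)$. The Cauchy–Schwarz inequality finishes the proof. ∎

**Theorem 3.** *Under the hypotheses of Theorem 1, let $\mu_*$ be the equilibrium. Every equilibrium $\tilde\mu$ of every $\varepsilon$-perturbation satisfies*
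$$W_1(\tilde\mu,\mu_*)\le\frac{\mathcal E(\varepsilon)}{(1-\kappa)(1-\lambda\Gamma_q(\beta))}.$$

*Proof.* The kernel $P_{\tilde\mu}$ contracts $W_1$ by the factor $\kappa_2$, so Lemma 4 gives $W_1(\tilde\mu,\Phi(\tilde\mu))\le\mathcal E(\varepsilon)/(1-\kappa_2)$. Now apply Theorem 1 to the last term in
$$W_1(\tilde\mu,\mu_*)\le W_1(\tilde\mu,\Phi(\tilde\mu))+W_1(\Phi(\tilde\mu),\Phi(\mu_*)).\qquad∎$$

**Remark 2.** The extended quantized game of [8] with mesh $1/n$ is an $\varepsilon$-perturbation with $\varepsilon=\max(2L_2,1+2K_2)/n$. In the range of Theorem 1, all its equilibria are therefore within $O(n^{-1/2})$ of $\mu_*$. No total variation regularity in the state is needed for this.

**Remark 3.** The order $\sqrt\varepsilon$ in Theorem 3 is optimal. Take $X=\{0,1\}$, $A=[0,1]$, $p(1|x,a,\mu)=\frac12+\frac a{10}$ and $c=a^2/2$. Here $L_1,L_2$, and hence $\lambda$, can be taken arbitrarily small. For the cost $\max(c,\varepsilon)$, the constant action $\sqrt{2\varepsilon}$ is optimal, and it moves the equilibrium by $\sqrt{2\varepsilon}/10$.

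## 5 Sharpness of the Conditions

### 5.1 Construction of Finite Mean-field Games with Two Equilibria

In our games the state records the last $N$ random signals received by the agent. Old signals have little weight in the metric, so the dynamics contract at any prescribed rate. A sufficiently small cost can nevertheless depend on all $N$ signals while remaining Lipschitz.

**Definition 2.** A *$q$-design of length $N$* consists of a finite alphabet $\mathsf E$ with a law $\omega$ of full support, a function $G:\mathsf E^N\to[-1,1]$, and a function $S:\mathsf E^N\times\mathsf E\to\mathbb R$. Each $S(y,\cdot)$ must have mean zero and $L^q$ norm at most one under $\omega$. The *gain* of the design is
$$\gamma=\sum_{t\ge0}\beta^tE[S(Y_0,e_1)G(Y_{t+1})],$$
where $(e_n)_{n\in\mathbb Z}$ are independent with law $\omega$ and $Y_n=(e_n,\dots,e_{n-N+1})$.

The terms with $t\ge N$ vanish by independence. For $y=(y_0,\dots,y_{N-1})$, we write $ey=(e,y_0,\dots,y_{N-2})$.

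**Proposition 1.** *Let $\kappa\in(0,1)$ and $\alpha>0$. There is $c_0=c_0(\kappa,\alpha)>0$ with the following property. Let $\beta\in(0,1)$ and $\lambda,B_0>0$, and suppose that some $q$-design of length $N$ satisfies $\lambda\gamma\ge1+\alpha$. Then there is a finite-state game in $\mathcal G_q$, with parameters $\beta,\kappa,\lambda$ and with $B\le B_0$, such that:*

(i) *It has exactly two equilibria $\mu^0,\mu^1$, and $W_1(\mu^0,\mu^1)\ge c_0(\bar L/L)\kappa^{(1+\alpha)N}$.*

(ii) *For every $\varepsilon>0$, some $\varepsilon$-perturbation of the cost lies in $\mathcal G_q$ with the same constants and has $\mu^1$ as its only equilibrium.*

*Proof. Step 1: The transition probability.* For $0<s<1-\kappa$, put $\rho=1$ and
$$K_F=\frac{\beta s}{1-s}\Big(1+\frac s{1-\kappa}\Big),\qquad K_1=\frac{s^2}2+2s^3,$$
$$\eta=\frac{\kappa}{1+K_F}-s^2-3K_1,\qquad K_2=\eta+s^2+2K_1 .$$
Then $(1+\theta)(K_1+K_2)=\kappa$ and $\eta<\kappa$. Fix $s$ so small that
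$$\eta\ge\kappa^{1+\alpha},\qquad(1+\alpha)\,\frac{1-\kappa}{1-\eta}\cdot\frac{\beta s}{K_F}\cdot\frac{s^2}{2K_1}>1.\tag{8}$$
As $s\to0$, we have $\eta\to\kappa$ and the three fractions tend to one, uniformly in $\beta$. So $s$ can be chosen to depend only on $\kappa$ and $\alpha$.

Let $X=\{-1,1\}\times\mathsf E^N$. Distinct states $(b,y)$ and $(\tilde b,\tilde y)$ are at distance $1$ if $b\ne\tilde b$. Otherwise they are at distance $s^2\eta^j$, where $j$ is the first index with $y_j\ne\tilde y_j$. This is an ultrametric, and all nonzero distances exceed $d_0=s^2\eta^N$.

Let $P_0$ be the kernel that moves $x=(b,y)$ to $x'=(b',ey)$ with probability $\frac12(1+\eta bb')\omega(e)$. Write $E_x$ for expectation under $P_0(\cdot|x)$. Define
$$\Sigma(x,x')=S(y,e)+\frac{sb'}{1+\eta bb'},\qquad p(x'|x,a)=\big(1+sa\Sigma(x,x')\big)P_0(x'|x),$$
for $a\in A=[-a_0,a_0]$, where $a_0=\min(d_0,1/\max|\Sigma|)$. Both summands of $\Sigma$ have mean zero under $P_0(\cdot|x)$, and $1+sa\Sigma\ge1-s$. Thus $p$ is a transition probability. Under $p$,
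$$E[b'\mid b,y,a]=\eta b+s^2a.\tag{9}$$

The $L^q(P_0(\cdot|x))$ norm of $\Sigma$ is at most $1+s/(1-\kappa)\le2$. The likelihood ratio of $\tilde a$ to $a$, minus one, equals $s(\tilde a-a)\Sigma/(1+sa\Sigma)$. Its $L^q(p(\cdot|x,a))$ norm is at most $s|a-\tilde a|\,\|\Sigma\|_q/(1-s)$. This verifies Assumption 2.

Next, write a $1$-Lipschitz function as $v(b,y)=v(b,y^0)+v_1(b,y)$, where $y^0$ is a fixed word and $|v_1|\le s^2$. By (9),
$$\Big|\partial_a\int v\,dp(\cdot|x,a)\Big|\le\frac{s^2}2+s\,E_x|\Sigma v_1|\le K_1.\tag{10}$$

To compare two states under $P_0$, use the same letter $e$ for both and couple the signs $b'$ maximally. If $b=\tilde b$, the distance is multiplied by at most $\eta$. If $b\ne\tilde b$, the new signs differ with probability $\eta$, so the expected distance is at most $\eta+s^2$. By (10), passing from action $0$ to action $a$ at both states adds at most $2K_1a_0\le2K_1d_X(x,\tilde x)$. Since $K_1\le K_2$, both kernel bounds in Assumption 1(a) hold.

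*Step 2: The cost.* Let $L=\lambda(1-\kappa)/(K_FK_1)$. For small $\tau>0$, put
$$L_2=2\tau/d_0,\qquad L_1=L-\beta\bar LK_1,\qquad M=a_0^2/2+2\tau .$$
Then the coupling constant equals $\lambda$. Also,
$$\bar L\le\frac{2\tau}{(1-\kappa)d_0}.\tag{11}$$
Hence $L_1\to L$ and $B\to0$ as $\tau\to0$.

The function $m(\mu)=\frac12\int b\,d\mu$ is $1$-Lipschitz for $W_1$. Define
$$c(x,a,\mu)=\frac{a^2}2+\tau-z(\mu)G(y),\qquad z(\mu)=\min\{\tau,L_1m(\mu)^+\}.$$
The cost bounds in Assumption 1(a) follow directly. Assumption 1(b) holds because $p$ is affine in $a$.

The gradient $\nabla_aF=a+\beta sE_x[\Sigma V]$ does not depend on $\mu$, and it is $K_F$-Lipschitz in $V$. By (10), its second term is bounded by $K_1\bar L$, so its Lipschitz constant in $x$ is at most $2K_1\bar L/d_0$. This is below $K_F$ for small $\tau$, which verifies Assumption 1(c).

*Step 3: The response of the population.* The agent's problem depends on $\mu$ only through $z=z(\mu)$, and the constant $\tau$ in the cost does not affect the policy. Let $W_z$, $f_z$ and $\nu_z$ be the value function, optimal policy and invariant law for the cost $a^2/2-zG$. They do not depend on $\tau$. We let $z\downarrow0$ with all other data fixed.

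We have $\|W_z\|_\infty\le z/(1-\beta)$. For small $z$ the minimizer is therefore interior, and
$$f_z(x)=-\beta sE_x[\Sigma W_z]=O(z),\qquad W_z=-zG+\beta P_0W_z-\tfrac12f_z^2 .$$
Hence $W_z=-zU+O(z^2)$, where $U=\sum_t\beta^tP_0^tG$ depends only on $y$. Under $P_0$, the sign $b'$ is independent of $e$, so
$$f_z(b,y)=\beta sz\sum_e\omega(e)S(y,e)U(ey)+O(z^2).$$
Moreover, $W_1(\nu_z,\nu_0)\le K_1\|f_z\|_\infty/(1-K_2)\to0$, and the $y$-marginal of $\nu_0$ is $\omega^{\otimes N}$. Thus $\int f_z\,d\nu_z=\beta s\gamma z+o(z)$.

By (9) and invariance, $2(1-\eta)m(\nu_z)=s^2\int f_z\,d\nu_z$. Consequently $m(\nu_0)=0$ and, by (8),
$$\lim_{z\downarrow0}\frac{Lm(\nu_z)}z=\lambda\gamma\,\frac{1-\kappa}{1-\eta}\cdot\frac{\beta s}{K_F}\cdot\frac{s^2}{2K_1}>1 .$$
Fix $\tau$ so small that Step 2 applies, $B\le B_0$, and
$$L_1m(\nu_z)>z\qquad\text{for all }0<z\le\tau.\tag{12}$$

*Step 4: The equilibria.* The equilibria are the measures $\nu_z$ for which $z=\min\{\tau,L_1m(\nu_z)^+\}$. By (12), these are $\mu^0=\nu_0$ and $\mu^1=\nu_\tau$. Using (12), (11) and (8),
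$$W_1(\mu^0,\mu^1)\ge m(\nu_\tau)>\frac\tau L\ge\frac{(1-\kappa)s^2}2\cdot\frac{\bar L}L\,\kappa^{(1+\alpha)N}.$$

For (ii), replace $z(\mu)$ by $\min\{\tau,\varepsilon+L_1m(\mu)^+\}$. The cost changes by at most $\varepsilon$, and the constants are unchanged. By (12), the new fixed point equation has the single solution $z=\tau$. ∎

Value iteration started at $(V_{\mu^0},\mu^0)$ stays there, while the perturbed games in (ii) have no equilibrium near $\mu^0$. So robustness of the computed equilibrium fails together with uniqueness.

### 5.2 The Thresholds

Let $\lambda_q(\beta,\kappa)$ be the infimum of $\lambda$ over the games in $\mathcal G_q$ that have parameters $\beta,\kappa$ and more than one equilibrium. We now state the main result.

**Theorem 4.** *For all $\beta,\kappa\in(0,1)$,*
$$\lambda_1(\beta,\kappa)=1-\beta,\qquad\lambda_2(\beta,\kappa)=\sqrt{1-\beta^2},$$
$$\tfrac12(1-\beta)^{1/q}\le\lambda_q(\beta,\kappa)\le5(1-\beta)^{1/q}\qquad(1<q<2).$$
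*For $2<q\le\infty$, we have $\lambda_q(\beta,\kappa)/\sqrt{\pi(1-\beta)}\to1$ as $\beta\to1$, uniformly in $\kappa$. For $q\in\{1,2\}$, every $\lambda>\lambda_q(\beta,\kappa)$ is attained by a finite-state game with exactly two equilibria and with property (ii) of Proposition 1.*

*Proof.* Theorem 1 gives $\lambda_q\ge1/\Gamma_q(\beta)$, which implies all the lower bounds. By Proposition 1, a design of gain $\gamma>0$ produces an example for every $\lambda>1/\gamma$. It remains to exhibit designs.

*Coin designs.* Let $\mathsf E=\{0,1\}$ and $\omega(1)=r$. Put
$$S(y,e)=S(e)=\frac{e-r}{\|e-r\|_{L^q(\omega)}},\qquad G(y)=\operatorname{sgn}\sum_{t<N}\beta^tS(y_t).$$
The letter $e_1$ occupies position $t$ in $Y_{t+1}$. Hence $\gamma=E|Z|$, where $Z=\sum_{t<N}\beta^tS(e_t)$.

Suppose $q\le2$. Then $\|e-r\|_q^q\le\|e-r\|_1\le2r$. Since $E|Z|=2EZ^-$, the event that all $N$ letters are zero gives
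$$\gamma\ge(1-r)^N(2r)^{1-1/q}\sigma_1.\tag{13}$$

For $q=1$, let $r\to0$ and then $N\to\infty$. The right-hand side tends to $1/(1-\beta)$.

For $1<q<2$, take $N=\lceil1/(1-\beta)\rceil$ and $r=1/(2N)$. Then $(1-r)^N\ge\frac12$, $N\le2/(1-\beta)$ and $\sigma_1\ge0.63/(1-\beta)$. So (13) gives $\gamma\ge\frac15(1-\beta)^{-1/q}$.

For $q>2$, take $r=\frac12$, so that $S=\pm1$. The weights $\beta^t$ are at most one, so the Lindeberg central limit theorem [10, Theorem 27.2] applies to $Z/\sigma_2$ whenever $\sigma_2\to\infty$. As $Z/\sigma_2$ has variance one, it follows that
$$\gamma/\sigma_2\to\sqrt{2/\pi}.\tag{14}$$
With $N=\lceil(1-\beta)^{-2}\rceil$, this gives $\gamma\sqrt{\pi(1-\beta)}\to1$ as $\beta\to1$.

*A renewal design for $q=2$.* Let $\mathsf E=\{-1,0,1\}$, with $\omega(0)=\beta$ and $\omega(\pm1)=(1-\beta)/2$. Let $G(y)$ be the first nonzero letter of $y$, or $0$ if there is none. For fixed $y$, the variable $G(ey)$ has mean $\beta G(0y)$ and variance $(1-\beta)(1+\beta G(0y)^2)\le1-\beta^2$. We may therefore take
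$$S(y,e)=\frac{G(ey)-\beta G(0y)}{\sqrt{1-\beta^2}}.$$

Let $\chi_n$ be the first nonzero letter among $e_n,e_{n-1},\dots$. Then $E[\chi_n\chi_{n+t}]=\beta^t$. As $N\to\infty$, we have $G(Y_n)\to\chi_n$ and $G(0Y_0)\to\chi_0$ almost surely. By dominated convergence,
$$\gamma\to\sum_{t\ge0}\beta^t\,\frac{E[(\chi_1-\beta\chi_0)\chi_{t+1}]}{\sqrt{1-\beta^2}}=\sqrt{1-\beta^2}\sum_{t\ge0}\beta^{2t}=\frac1{\sqrt{1-\beta^2}}.\qquad∎$$

To match the constants exactly, Proposition 1 lets the action set and the dynamics depend on the design. The orders $1-\beta$ and $\sqrt{1-\beta}$ already occur with fixed dynamics on $X=[0,1]$. In the following examples, $m(\mu)$ is the mean of $\mu$, and $\rho=1$ and $L_1=L_2=\ell\le1$. The ratio $\lambda/\ell$ lies between two absolute positive constants.

**Example 1.** Let $A=[0,1]$ and $x'=(x+\xi)/2$, where $\xi$ is Bernoulli with parameter $a/10$. The agents dislike being below average:
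$$c(x,a,\mu)=a^2/2+\ell\,(m(\mu)-x)^+ .$$
Assumption 1 holds with $K_1=\frac1{20}$, $K_2=\frac12$ and $K_F=\frac15$, and $\delta_0$ is an equilibrium.

As the mean $m$ tends to zero, the Bellman equation gives
$$V(x)=\ell\sum_{t\ge0}\beta^t(m-2^{-t}x)^++O(m^2),\qquad f(x)=\tfrac\beta{10}\big(V(\tfrac x2)-V(\tfrac{x+1}2)\big)^+=O(m).$$
Hence $f(x)=\frac{\beta\ell m}{10(1-\beta)}+o(m)$ uniformly for $x\le m^2$. A state above $m^2$ requires a success in the last $\lceil2\log_2(1/m)\rceil$ steps, which has stationary probability $o(1)$.

The invariant law $\nu$ therefore has mean $\frac1{10}\int f\,d\nu=\frac{\beta\ell m}{100(1-\beta)}+o(m)$. This mean is continuous in $m$ by Lemma 2, and it is at most $\frac1{10}$. So there is a second equilibrium whenever $\beta\ell>100(1-\beta)$.

**Example 2.** Let $A=[-1,1]$ and $x'=(x+2\xi)/3$, where $\xi$ is Bernoulli with parameter $\frac12+\frac a{10}$. Invariant laws are supported on the Cantor set, where the first $N$ ternary digits record the last $N$ signals. Extend the function $G$ of the fair coin design from this set to a Lipschitz function $G:[0,1]\to[-1,1]$. For $0<\tau\le1/\|G\|_{\rm Lip}$, put
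$$c(x,a,\mu)=a^2/2+\ell\tau-z(\mu)G(x),\qquad z(\mu)=\ell\min\{\tau,(m(\mu)-\tfrac12)^+\}.$$
This game lies in $\mathcal G_\infty$, with $K_1=\frac1{15}$, $K_2=\frac13$ and $K_F=\frac14$. The expansion in Step 3 above gives $\int f_z\,d\nu_z=\beta\gamma z/5+o(z)$, and so $m(\nu_z)-\frac12=\beta\gamma z/50+o(z)$. For small $\tau$ there are two equilibria whenever $\beta\ell\gamma>50$. By (14), this happens with $\ell$ of order $\sqrt{1-\beta}$ as $\beta\to1$.

## 6 Robustness of MFGs Above the Threshold

For fixed $\lambda$, every threshold in Theorem 4 is crossed as $\beta\to1$. We now show that the resulting failure of uniqueness and robustness is exponentially small in $1/\lambda$, whatever the discount factor.

Fix $q$, $\kappa\in(0,1)$ and $B_0>0$. Let $\Delta_q(\lambda)$ be the supremum of $(L/\bar L)W_1(\mu,\tilde\mu)$. It is taken over all $\beta\in(0,1)$, all games in $\mathcal G_q$ with parameters $\beta,\kappa,\lambda$ and with $B\le B_0$, and all pairs $\mu,\tilde\mu$ of equilibria of such a game.

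**Theorem 5.**

(i) *Under Assumption 1, let $\mu$ be an equilibrium, and let $\tilde\mu$ be an equilibrium of an $\varepsilon$-perturbation, where $\varepsilon\ge0$. For every integer $0\le N<1/\lambda$,*
$$W_1(\mu,\tilde\mu)\le\frac1{1-\lambda N}\Big(\frac{\mathcal E(\varepsilon)}{1-\kappa}+\frac{\lambda\bar L}L\kappa^N\Big).$$

(ii) *As $\lambda\to0$,*
$$\frac{\log\Delta_q(\lambda)}{\log\kappa}=\begin{cases}(1+o(1))\,\lambda^{-1},&q=1,\\ \Theta(\lambda^{-q}),&1<q\le2,\\(1+o(1))\,\frac\pi2\lambda^{-2},&q>2.\end{cases}$$

*Proof.* Apply Lemma 2 with $\nu=\mu$, $\tilde\nu=\tilde\mu$ and $\tilde V=V_{\tilde\mu}$. Parts (a) and (b), together with Lemma 4, give the first inequality below. Iterating part (d), as in (6), gives the second for every $N\ge0$:
$$\delta\le\frac{\mathcal E(\varepsilon)}{1-\kappa}+\frac\lambda L[D],\qquad[D]\le NL\delta+\bar L\kappa^N.\tag{15}$$
Combining them proves (i).

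*Upper bounds on $\Delta_q$.* Let $\varepsilon=0$, $y=L\delta/\bar L$ and $d=[D]/\bar L$. Part (i) with $N=\lfloor1/\lambda\rfloor-1$ gives $y\le\kappa^N$, which settles $q=1$.

Let $q>1$. By (15), $y\le\lambda d$ and $d\le Ny+\kappa^N$ for every $N$. In particular, $d\le2\kappa^{n_0}$ with $n_0=\lfloor1/(2\lambda)\rfloor$. Lemma 2(c) gives
$$D=\sum_{t<N}\beta^tP^th+\beta^NP^ND,\qquad[P^ND]\le\bar L\kappa^N .$$
Lemma 2(a),(e) and Lemma 3 then yield
$$y\le\lambda\Gamma_q(1,N)\big(y+\tfrac B2d^2\big)+\lambda\kappa^N .$$

Fix $\alpha\in(0,1)$, and let $N$ be the largest integer with $\lambda\Gamma_q(1,N)\le1-\alpha$. Using both bounds on $d$, we get
$$\alpha y\le B_0\kappa^{n_0}(Ny+\kappa^N)+\lambda\kappa^N .$$
Since $N=O(\lambda^{-2})$, we have $N\kappa^{n_0}\to0$. Hence $y\le\kappa^N$ for small $\lambda$. Here $N$ has order $\lambda^{-q}$ if $q\le2$, and $N\sim(1-\alpha)^2\pi/(2\lambda^2)$ if $q>2$. In the latter case we let $\alpha\to0$.

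*Lower bounds on $\Delta_q$.* For fixed $N$ and $r$, the gain of a coin design is continuous in $\beta$ at $\beta=1$. Suppose its value at $\beta=1$ exceeds $(1+\alpha)/\lambda$. Then Proposition 1, applied with $\beta$ close to one, gives $\Delta_q(\lambda)\ge c_0\kappa^{(1+\alpha)N}$.

By (13) and (14), the gain at $\beta=1$ can be made:

- at least $N-1$, if $q=1$;
- at least $\frac12N^{1/q}$, if $1<q\le2$;
- asymptotic to $\sqrt{2N/\pi}$, if $q>2$.

Take the smallest admissible $N$. Since $c_0$ does not depend on $\lambda$, letting $\lambda\to0$ and then $\alpha\to0$ completes the proof. ∎

## 7 Conclusion

On compact state spaces, the condition $\lambda+\beta<1$ of Aydın and Saldi is sharp under their assumptions. When $K_F$ also controls likelihood ratios between actions in $L^2$, it can be replaced by $\lambda^2+\beta^2<1$, which is again sharp. Higher moments improve the threshold only by the asymptotic factor $\sqrt{\pi/2}$. We have not settled the case where $\lambda$ equals the threshold, the exact constant for $1<q<2$, or the weighted non-compact setting of [8].
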